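# ANCHOR: Minimax-Optimal Sparse Attention from Sign Hash Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

Hash-based sparse attention stores a short binary code for each key and uses these codes to decide which values to read. For SOCKET, whose codes come from $L$ tables of $P$ random hyperplanes, Joshi et al. bound the error against angular attention by a multiple of $L^{-1/2}+M^{-1/2}+\varepsilon_\tau$. Here $M$ values are sampled and $\varepsilon_\tau$ is a temperature bias. We introduce ANCHOR, an estimator that uses the same codes. In dimension $d$, its finite-table error decays as $\sqrt d/L$. Its guarantee has no bias term, needs no bound on bucket occupancy, and improves the dependence on $P$ exponentially. A matching lower bound shows that, up to an absolute constant, no decoder of these codes does better for any setting of the parameters. We also obtain rates for queries and keys that depend on the tables, and for softmax attention.

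## 1 Introduction

During long-context decoding, each attention head averages $N$ cached values with weights that depend on the current query. Reading the whole cache at every step is expensive. Sparse attention estimates the weights from a compact index and reads only a few values.

SOCKET [1] builds this index from signs of random projections. Its analysis concerns *angular attention*. For a query $\mathbf q$, keys $\mathbf k_j$ and values $\mathbf v_j$ in $\mathbb R^d$, this is

$$
\mathbf y^*=\frac1Z\sum_{j=1}^N w_j\mathbf v_j,\qquad w_j=\Big(1-\frac{\angle(\mathbf q,\mathbf k_j)}{\pi}\Big)^P,\qquad Z=\sum_{j=1}^N w_j .
$$

Theorem 1 of [1] assumes that no bucket holds more than $B$ keys, that $Z\ge Z_{\min}$, and that the soft analogue of $Z$ is at least $Z_{\tau,\min}$. If $L\ge 2B^2\log(8/\delta)/Z_{\tau,\min}^2$, then for a fixed query its estimator $\mathbf T$ satisfies, with probability $1-\delta$,

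$$
\|\mathbf T-\mathbf y^*\|=\widetilde O\big(L^{-1/2}+M^{-1/2}+\varepsilon_\tau\big)\,\|\mathbf V\|_2 . \tag{1}
$$

Here $\|\mathbf V\|_2$ is the spectral norm of the value matrix. The notation hides $\sqrt{\log(1/\delta)}$ and a function of $B,Z_{\min},Z_{\tau,\min}$. We ask how accurately attention can be recovered from these codes when the scoring rule is unrestricted.

**Key Idea:** Averaging independent scores over tables gives the rate $L^{-1/2}$. However, the $m=LP$ bits of a key jointly confine it to a cone of angular width about $d/m$. We use half of the bits to choose an *anchor* in such a cone, and compute its angle to the query exactly. The other half estimates the difference between this angle and the true one. Only hyperplanes that separate the key from its anchor contribute to the difference. They form a fraction about $d/m$ of all hyperplanes, so the variance drops from $1/m$ to $d/m^2$.

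Our contributions are as follows.

**I. A faster rate under weaker conditions:** Theorem 1 improves the rate in (1) to $1/L$. It removes $B$, $\varepsilon_\tau$ and the condition on $L$, and replaces $\|\mathbf V\|_2$ by $\max_j\|\mathbf v_j\|$.

**II. Inputs that depend on the tables:** Generated tokens depend on earlier attention outputs, and hence on the hyperplanes. Theorem 2 holds for all inputs simultaneously, so it covers such tokens.

**III. Optimality:** Theorem 3 gives lower bounds for every decoder. Corollary 5 shows that soft collision scores cannot beat $L^{-1/2}$ at any temperature.

| Guarantee | Finite-table error |
|---|---|
| SOCKET [1], fixed input | $L^{-1/2}+\varepsilon_\tau$, for $L\gtrsim4^P$ |
| ANCHOR, fixed input | $\min\{\sqrt{P/L},\ \sqrt d/L\}$ |
| ANCHOR, fixed keys and all queries | $d/L$ |
| ANCHOR, all inputs | $d\log(2+LP/d)/L$ |

*Table 1: Worst-case rates for $Z\ge2^{-P}N$, $P\le d$, $d\ge3$ and constant $\delta$. The last three rows, capped at 1, are optimal. Appendix A.1 explains the condition in the first row.*

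## 2 Related Work

YOSO [2], RACE Attention [3] and SOCKET [1] estimate the angular kernel by averaging hard or soft collisions over tables. The guarantees in [1, 3] decay as $L^{-1/2}$. MagicPIG [4] uses collisions to sample tokens and then reads their exact keys. Zharkov et al. [5] and Li [6] reach error $\varepsilon$ with $O(\varepsilon^{-2})$ values, using exact inner-product search or exact keys. Both also prove lower bounds on the number of tokens read. Thus the sampling term in our bounds is known, and our contribution is the finite-table term.

A second line of work estimates similarities from sign bits, starting with SimHash [7]. Leaving the query unquantized reduces the variance [8], and structured projections reduce the hashing cost [9]. QJL [10] applies sign bits to softmax attention. With $\beta$ bounding the product of query and key norms, its analysis uses $O(\beta^2\varepsilon^{-2}\log N)$ bits to approximate every weight. For the attention output, we show that $\min\{\beta^2/\varepsilon^2,\ \beta\sqrt d/\varepsilon\}$ bits of the same kind are necessary and sufficient, up to constants.

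Our estimator combines two earlier ideas. The first is consistent reconstruction. Long [11] showed that $m$ random signs determine a direction to accuracy $\Theta(d/m)$, and Jacques et al. [12] proved uniform bounds with an extra logarithm. The second is variance reduction through a reference vector, which Kang and Wong [13] used for sign projections. TurboQuant [14] also corrects a coarse reconstruction, but its encoder stores a sketch of the residual. Our reference vector is decoded from the existing bits. Quantizers designed for inner products [14, 15] achieve error exponentially small in $m/d$ by changing the index, which we keep fixed.

## 3 Background

Throughout, $d\ge2$, queries and keys are nonzero, and $\log$ is the natural logarithm. The symbols $C,c,\lesssim,\asymp$ involve only absolute constants.

### 3.1 Locality-Sensitive Hashing (LSH)

Stack the hyperplane normals of all tables into a matrix $\mathbf W$ with independent rows $\mathbf g_1,\dots,\mathbf g_m\sim\mathcal N(0,I_d)$, where $m=LP\ge2$. The *code* of $\mathbf x$ consists of the bits $h_i(\mathbf x)=\operatorname{sign}(\mathbf g_i^\top\mathbf x)$, with $\operatorname{sign}(0)=1$. It is the concatenation of the bucket identifiers stored in [1]. The SimHash identity [7] states that

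$$
\Pr[h_i(\mathbf x)\ne h_i(\mathbf z)]=r(\mathbf x,\mathbf z):=\angle(\mathbf x,\mathbf z)/\pi .
$$

We write $p_j=1-r(\mathbf q,\mathbf k_j)$, so that $w_j=p_j^P$.

### 3.2 Sparse Attention

A *decoder* is any randomized procedure that receives $\mathbf q$, $\mathbf W$, the codes of the keys and the norms of the values. It reads at most $M$ values, possibly adaptively, and outputs a vector. Like $\mathbf T$ in (1), it never reads a key.

Put $\nu=\max_j\|\mathbf v_j\|$. For $\mu\in(0,1/2]$, an input is *$\mu$-dense* if $Z\ge\mu N$. Every input on which $\mathbf y^*$ is defined is $\mu$-dense with $\mu=\min\{1/2,Z/N\}$.

## 4 Introducing ANCHOR

Let $n=\lfloor m/2\rfloor$, $I_1=\{1,\dots,n\}$ and $I_2=\{n+1,\dots,2n\}$. The empirical distance on the second block is

$$
\widehat r(\mathbf x,\mathbf z)=\frac1n\,\#\{i\in I_2:h_i(\mathbf x)\ne h_i(\mathbf z)\}.
$$

It can be evaluated at a key from the code alone.

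### 4.1 The Final Algorithm

Each key $j$ is scored in three stages.

**Stage 1 (Reconstruction):** Let $\mathbf x_j$ be the minimum-norm solution of $h_i(\mathbf k_j)\,\mathbf g_i^\top\mathbf x\ge1$ for $i\in I_1$. Almost surely a multiple of $\mathbf k_j$ is feasible. If the system is infeasible, take any nonzero vector with the same bits as $\mathbf k_j$ on $I_1$. This stage does not involve the query.

**Stage 2 (Anchor selection):** Choose $\mathbf z_j\in\{\mathbf x_j,\mathbf q,-\mathbf q\}$ to minimize $\widehat r(\mathbf z_j,\mathbf k_j)$.

**Stage 3 (Correction):** Let $\widehat p_j$ be the point of $[0,1]$ nearest to

$$
1-\Big[r(\mathbf q,\mathbf z_j)+\widehat r(\mathbf q,\mathbf k_j)-\widehat r(\mathbf q,\mathbf z_j)\Big], \tag{2}
$$

and set $\widehat w_j=\widehat p_j^{\,P}$.

The algorithm has no tuning parameter. In particular, it needs neither $\mu$ nor $\delta$.

## 5 Theoretical Insights

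### 5.1 Sampling-based Estimator

Let $\widehat a_j=\widehat w_j/\sum_i\widehat w_i$, with uniform weights if the sum vanishes. Draw $J_1,\dots,J_M$ independently from $\widehat a$, and define

$$
\mathbf y_L=\sum_j\widehat a_j\mathbf v_j,\qquad \widehat{\mathbf T}=\frac1M\sum_{i=1}^M\mathbf v_{J_i}.
$$

### 5.2 Theoretical Analysis

For $\delta\in(0,1/16]$, put $s=\log(1/\delta)$ and

$$
\Lambda=P\big(\mu^{-1/P}-1\big),\qquad
\mathcal R=\min\left\{\sqrt{\frac{\Lambda s}{L}},\ \frac{\sqrt{s(d+s)}}{L\,\mu^{1/P}}\right\}.
$$

We always have $\log(1/\mu)\le\Lambda\le1/\mu$. When $\mu\ge2^{-P}$, we also have $\Lambda\le\log_2(1/\mu)$.

**Theorem 1.** *For every fixed $\mu$-dense input, with probability at least $1-\delta$,*

$$
\|\widehat{\mathbf T}-\mathbf y^*\|\le C\Big(\mathcal R+\sqrt{s/M}\Big)\nu .
$$

The next result allows the input to be chosen after the tables.

**Theorem 2.** *Each of the following holds with probability at least $1-\delta$ over $\mathbf W$.*

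*(a) For fixed keys, simultaneously for all $\mu$ and all queries and values that give a $\mu$-dense input,*

$$
\|\mathbf y_L-\mathbf y^*\|\le C\,\frac{d+s+\log(1/\mu)}{L\,\mu^{1/P}}\,\nu .
$$

*(b) Simultaneously for all $N$, all $\mu$ and all $\mu$-dense inputs,*

$$
\|\mathbf y_L-\mathbf y^*\|\le C\,\frac{d\log(2+m/d)+s}{L\,\mu^{1/P}}\,\nu .
$$

Sampling uses fresh randomness at each query. It adds at most $C\nu\sqrt{s/M}$ to either bound, except with probability $\delta$ per query.

**Theorem 3.** *Fix any $d,P,L,M,\mu,\delta$ and any decoder. The following hold for $\mu$-dense inputs with $N=2M$ and $\nu=1$.*

*(i) On some fixed input, the error is at least $c\min\{1,\mathcal R+\sqrt{s/M}\}$ with probability greater than $\delta$.*

*(ii) For some fixed keys and values, with probability at least $1/4$, some query has error at least $c\min\{1,\ d/(L\mu^{1/P})\}$.*

*(iii) If $d\ge3$, then with probability at least $1/4$, some input has error at least $c\min\{1,\ d\log(2+m/d)/(L\mu^{1/P})\}$.*

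*Parts (ii) and (iii) hold even if the decoder reads every value.*

Hence Theorem 1 is minimax optimal jointly in $d,P,L,M,\mu$ and $\delta$. For constant $\delta$, Theorem 2(b) is optimal when $d\ge3$, and Theorem 2(a) is optimal when $\log(1/\mu)\lesssim d$.

The same angle estimates also apply to softmax attention.

**Corollary 4.** *Let $w_j=\exp(\mathbf q^\top\mathbf k_j)$, where $\|\mathbf q\|\|\mathbf k_j\|\le\beta$ and $\beta\ge1$, and suppose the key norms are stored. Use $\widehat w_j=\exp(-\|\mathbf q\|\|\mathbf k_j\|\cos\pi\widehat p_j)$. Then Theorems 1 and 3(i) hold with no density condition and with*

$$
\mathcal R=\beta\min\Big\{\sqrt{s/m},\ \sqrt{s(d+s)}/m\Big\}.
$$

Appendix A proves Theorem 1, and Appendix B contains the remaining proofs.

### 5.3 Why Do Soft Collisions Stop at $L^{-1/2}$?

Soft collision scores use the hyperplanes only through the codes and the vector $\mathbf W\mathbf q$. The joint law of these observations depends only on the Gram matrix of the input. Such scores therefore cannot benefit from low dimension.

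**Corollary 5.** *Let $d\ge3$. Suppose a decoder for angular attention uses $\mathbf W$ only through $\mathbf W\mathbf q$ and the codes. Then on some fixed $\mu$-dense input, its error is at least $c\,\nu\min\{1,\sqrt{\Lambda s/L}\}$ with probability greater than $\delta$.*

This applies to the estimator $\mathbf T$ of [1] for every $\tau$. No sharper analysis of that estimator can give Theorem 1.

## 6 Conclusion and Limitations

We determined the minimax error of angular and softmax attention computed from Gaussian sign codes. Once the number of bits is large compared with the dimension, the finite-table error on a fixed input decays as $1/L$.

The results concern accuracy, and we report no experiments. Stage 1 solves one convex quadratic program per key, so the anchors cost time if recomputed and memory if cached. Fixing $\mathbf z_j=\mathbf q$ reduces scoring to a Hamming distance and, by the same proof, retains the first term of $\mathcal R$. The lower bounds apply to this index and not to arbitrary encodings. We have not determined the exact rate in Theorem 2(a) when $\log(1/\mu)\gg d$.

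## Appendix A Proof of Theorem 1

### A.1 Additional notes on Theorem 1

**Comparison with (1).** The proof in [1] takes expectations of the occupancy bound, so it uses that bound almost surely. With positive probability, all $P$ normals of a table lie in one open cell of the arrangement $\{\mathbf k_j^\perp\}$. The keys then occupy at most two buckets, which forces $B\ge N/2$.

Under the assumptions of [1], we may therefore take $\Lambda\le\max\{2,2B/Z_{\min}\}$. Also $\nu\le\|\mathbf V\|_2$. The first term of $\mathcal R$ alone thus gives (1) for $\widehat{\mathbf T}$, without $\varepsilon_\tau$.

If the keys are orthogonal to $\mathbf q$, every expected soft score equals $2^{-P}$. The condition on $L$ in [1] then requires $L\ge\frac12\,4^P\log(8/\delta)$, whereas $\Lambda=P$.

**Standard inequalities.** We use the following facts, for $t\ge1$.

- **(F1) Bernstein.** The average of $n$ i.i.d. variables in $[-1,1]$ with variance at most $v$ is within $C(\sqrt{vt/n}+t/n)$ of its mean, except with probability $2e^{-t}$.
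- **(F2) Vapnik–Chervonenkis [16].** Let $Q_n$ be the empirical measure of $n$ independent samples from $Q$, and fix a class of sets of VC dimension at most $V$. Except with probability $e^{-t}$, all its sets satisfy $|Q_n-Q|\le C\sqrt{(V+t)/n}$. Except with probability $e^{-t}$, all its sets satisfy $Q\le2Q_n+\eta$ and $Q_n\le2Q+\eta$, where $\eta=C(V\log(2+n/V)+t)/n$.
- **(F3) Vector Hoeffding [17].** The average of $M$ independent centered vectors of norm at most $R$ has norm at most $R\sqrt{2t/M}$, except with probability $2e^{-t}$.

Throughout the appendices, put

$$
p_0=\mu^{1/P},\qquad b=\frac1{Lp_0},\qquad \sigma=\min\big\{\sqrt{\Lambda/L},\ b\sqrt d\big\}.
$$

### A.2 Intermediate Lemmas

The first lemma is a version of Long's bound [11] that tolerates some disagreeing bits.

**Lemma 6.** *Fix $\mathbf k\neq0$, $t\ge1$ and $\rho\ge C_0(d+t)/n$, where $C_0$ is a large constant. Draw $n$ Gaussian hyperplanes. With probability at least $1-2e^{-t}$, every $\mathbf x$ with $r(\mathbf x,\mathbf k)>\rho$ disagrees with $\mathbf k$ on at least $n\rho/60$ of them.*

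*Proof.* We may assume $\rho<1$ and $\|\mathbf k\|=1$. Put $\alpha=\pi\rho/4$ and $J=\{i:|\mathbf g_i^\top\mathbf k|\le\tan\alpha\}$. Each index lies in $J$ with probability at least $\rho/3$. By Chernoff's bound, $|J|\ge n\rho/6$ except with probability $e^{-n\rho/24}\le e^{-t}$.

Condition on all the products $\mathbf g_i^\top\mathbf k$. Let $\widetilde{\mathbf g}_i$ be the projection of $-h_i(\mathbf k)\mathbf g_i$ onto $\mathbf k^\perp$. These are independent standard Gaussian vectors in $\mathbf k^\perp$. For a unit vector $\mathbf u\perp\mathbf k$, the event $\widetilde{\mathbf g}_i^\top\mathbf u>1$ has probability greater than $0.15$. Apply (F2) to halfspaces. Except with probability $e^{-t}$, every such $\mathbf u$ has at least $|J|/10$ indices $i\in J$ with $\widetilde{\mathbf g}_i^\top\mathbf u>1$.

Now write $\mathbf x/\|\mathbf x\|=\mathbf k\cos\theta+\mathbf u\sin\theta$ with $\alpha\le\theta\le\pi$. Each of those indices satisfies

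$$
h_i(\mathbf k)\,\mathbf g_i^\top\mathbf x/\|\mathbf x\|=|\mathbf g_i^\top\mathbf k|\cos\theta-(\widetilde{\mathbf g}_i^\top\mathbf u)\sin\theta<0 .
$$

For $\theta<\pi/2$ this follows from $\tan\alpha\le\tan\theta$. For $\theta\ge\pi/2$ both terms are nonpositive, and almost surely they do not both vanish. ∎

**Lemma 7 (Angle error).** *Fix a key and $t\ge1$. Each of the following holds with probability at least $1-Ce^{-t}$.*

*(a) For a fixed query,*

$$
|\widehat p_j-p_j|\lesssim\sqrt{\frac tm\min\Big\{p_j(1-p_j),\frac dm\Big\}}+\frac tm .
$$

*(b) For all queries simultaneously, $|\widehat p_j-p_j|\lesssim(d+t)/m$.*

*Proof.* Drop the index $j$ from $\mathbf k_j,\mathbf x_j,p_j,\widehat p_j$, and put $\rho=C_0(d+t)/n$. The vector $\mathbf x$ agrees with $\mathbf k$ on all of $I_1$. Lemma 6 therefore gives $r(\mathbf x,\mathbf k)\le\rho$, except with probability $2e^{-t}$. Condition on the rows in $I_1$ and assume this bound.

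(a) The three candidate anchors are now fixed. For a candidate $\mathbf z$, put $r_{\mathbf z}=r(\mathbf z,\mathbf k)$. The difference $\widehat r(\mathbf q,\mathbf k)-\widehat r(\mathbf q,\mathbf z)$ is an average of $n$ i.i.d. variables in $\{-1,0,1\}$ with mean $r(\mathbf q,\mathbf k)-r(\mathbf q,\mathbf z)$. Each variable is nonzero exactly when its hyperplane separates $\mathbf z$ from $\mathbf k$, so its variance is at most $r_{\mathbf z}$.

By (F1), except with probability $Ce^{-t}$, the following hold for all three candidates:

- expression (2) with anchor $\mathbf z$ is within $C(\sqrt{r_{\mathbf z}t/n}+t/n)$ of $p$;
- $|\widehat r(\mathbf z,\mathbf k)-r_{\mathbf z}|\le r_{\mathbf z}/2+Ct/n$.

By the second property, the selected anchor satisfies

$$
r(\mathbf z_j,\mathbf k)\le3\min_{\mathbf z}r_{\mathbf z}+Ct/n\le3\min\{p,1-p,\rho\}+Ct/n .
$$

Insert this into the first property. Projection onto $[0,1]$ cannot increase the error, so (a) follows.

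(b) The triangle inequalities for $r$ and $\widehat r$ give, for every query,

$$
|\widehat p-p|\le r(\mathbf z_j,\mathbf k)+\widehat r(\mathbf z_j,\mathbf k). \tag{3}
$$

By (F1), $\widehat r(\mathbf x,\mathbf k)\le2\rho$ except with probability $2e^{-t}$. Then $\widehat r(\mathbf z_j,\mathbf k)\le2\rho$ for every query. Apply Lemma 6 to $I_2$ with $200\rho$ in place of $\rho$. It gives $r(\mathbf z_j,\mathbf k)\le200\rho$ for every query, and (3) proves (b). ∎

**Lemma 8 (Weight error).** *Fix a query. If $(\sigma^2+b)s\le c$ for a small constant $c$, then for every $j$,*

$$
\big(\mathbb E|\widehat w_j-w_j|^s\big)^{1/s}\lesssim(\sigma\sqrt s+bs)\max\{w_j,\mu\}.
$$

*Proof.* Drop the index $j$ and define

$$
\bar p=\max\{p,p_0\},\qquad\lambda=P(1-p/\bar p)\in[0,P],\qquad X=P|\widehat p-p|/\bar p .
$$

Since $\Lambda\ge\log2>1/2$,

$$
\frac{p(1-p)}{\bar p^2}\le\frac{1-p}{\bar p}=\frac{1-\bar p}{\bar p}+\frac\lambda P\le\frac{\Lambda(1+2\lambda)}P .
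$$

Lemma 7(a) thus gives, except with probability $Ce^{-t}$,

$$
X\le C_1\sigma\sqrt{t(1+2\lambda)}+C_1bt\le\frac{1+2\lambda}4+C(\sigma^2+b)t. \tag{4}
$$

Put $Y=|\widehat w-w|/\bar p^P$. For $z\ge-P$ we have $(1+z/P)^{P-1}\le e^{z+1}$. The mean value theorem then gives

$$
Y\le X\Big(1+\frac{X-\lambda}P\Big)^{P-1}\le Xe^{X-\lambda+1}.
$$

Use the first bound in (4) for the factor $X$, and the second in the exponent. As $\sqrt{1+2\lambda}\,e^{-\lambda/2}\le2$, we obtain, for all $t\ge1$,

$$
\Pr[Y>f(t)]\le Ce^{-t},\qquad f(t)=C(\sigma\sqrt t+bt)\,e^{C(\sigma^2+b)t}. \tag{5}
$$

Hence $Y$ is stochastically dominated by $f(U)$, where $U$ is a constant plus a standard exponential variable. The $L^{2s}$ norm of $\sigma\sqrt U+bU$ is $O(\sigma\sqrt s+bs)$. The $L^{2s}$ norm of $e^{C(\sigma^2+b)U}$ is $O(1)$ by hypothesis. Cauchy–Schwarz completes the proof. ∎

**Lemma 9 (Normalization).** *We always have $\|\mathbf y_L-\mathbf y^*\|\le2\nu\min\{1,\ Z^{-1}\sum_j|\widehat w_j-w_j|\}$.*

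*Proof.* Both outputs have norm at most $\nu$. Since $\sum_j\widehat w_j(\mathbf v_j-\mathbf y_L)=0$, we have $Z(\mathbf y_L-\mathbf y^*)=\sum_j(\widehat w_j-w_j)(\mathbf v_j-\mathbf y_L)$. Take norms. ∎

### A.3 Proof of Theorem 1

We first show that, with probability at least $1-\delta/2$,

$$
\|\mathbf y_L-\mathbf y^*\|\lesssim\nu\min\{1,\ \sigma\sqrt s+bs\}. \tag{6}
$$

If $(\sigma^2+b)s>c$, this follows from the bound $2\nu$. Otherwise let $S=\sum_j|\widehat w_j-w_j|$. Density gives $\sum_j\max\{w_j,\mu\}\le2Z$. By Lemma 8 and Minkowski's inequality, $(\mathbb ES^s)^{1/s}\lesssim Z(\sigma\sqrt s+bs)$. This step needs no independence between keys.

By Markov's inequality, $S$ exceeds $e^2(\mathbb ES^s)^{1/s}$ with probability at most $e^{-2s}\le\delta/2$. Lemma 9 now gives (6).

Next, $\sigma\sqrt s+bs\le2b\sqrt{s(d+s)}$. Also $b=(1+\Lambda/P)/L\le3\Lambda/L$. With $x=\sqrt{\Lambda s/L}$, the minimum in (6) is therefore at most $\min\{1,x+3x^2\}\le4x$. So the right side of (6) is $O(\nu\mathcal R)$.

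Finally, given $\mathbf W$, the vectors $\mathbf v_{J_i}-\mathbf y_L$ are independent and centered, with norm at most $2\nu$. By (F3), $\|\widehat{\mathbf T}-\mathbf y_L\|\le\nu\sqrt{8\log(4/\delta)/M}$ except with probability $\delta/2$. A union bound proves the theorem. ∎

## Appendix B Additional Proofs

### B.1 Proof of Theorem 2

Put $\bar w_j=\max\{w_j,\mu\}$ and $\bar Z=\sum_j\bar w_j\in[\mu N,2Z]$. Convexity of $x\mapsto x^P$ gives

$$
|\widehat w_j-w_j|\le\bar w_j\big(e^{P|\widehat p_j-p_j|/p_0}-1\big). \tag{7}
$$

In each part we may assume that the fraction in the claimed bound is below a small constant. Otherwise the bound $2\nu$ suffices.

(a) By Lemma 7(b), there are random variables $t_j\ge0$ such that

$$
\sup_{\mathbf q}|\widehat p_j-p_j|\le C_1(d+t_j)/m,\qquad\mathbb Ee^{t_j/2}\le C .
$$

By Markov's inequality, $\sum_je^{t_j/2}\le CN/\delta$ with probability at least $1-\delta$. This event does not involve the query or $\mu$. We may assume $2C_1b\le1$. On this event, Jensen's inequality and $\bar w_j/\bar Z\le1/(\mu N)$ give

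$$
\sum_j\frac{\bar w_j}{\bar Z}e^{C_1b(d+t_j)}
\le e^{C_1bd}\Big(\sum_j\frac{\bar w_j}{\bar Z}e^{t_j/2}\Big)^{2C_1b}
\le e^{C_1bd}\Big(\frac C{\delta\mu}\Big)^{2C_1b}.
$$

The right side is $1+O\big(b(d+s+\log(1/\mu))\big)$. Apply (7) and Lemma 9.

(b) The sets $\{\mathbf g:\operatorname{sign}(\mathbf g^\top\mathbf x)\ne\operatorname{sign}(\mathbf g^\top\mathbf z)\}$ are symmetric differences of two halfspaces, so they form a class of VC dimension $O(d)$. Apply the second part of (F2) to $I_1$ and to $I_2$, and put $\rho=(d\log(2+m/d)+s)/m$. With probability at least $1-\delta$, for all keys and queries, we obtain in turn

$$
r(\mathbf x_j,\mathbf k_j)\lesssim\rho,\qquad
\widehat r(\mathbf z_j,\mathbf k_j)\le\widehat r(\mathbf x_j,\mathbf k_j)\lesssim\rho,\qquad
r(\mathbf z_j,\mathbf k_j)\lesssim\rho .
$$

Now apply (3), (7) and Lemma 9. ∎

### B.2 Lemmas for the lower bounds

Put $\omega=\min\{p_0,1-p_0\}$. From the definitions,

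$$
bm\omega=\min\{P,\Lambda\}\ge\tfrac12,\qquad b\sqrt{m\omega}\ge\sqrt{\Lambda/L}. \tag{8}
$$

Let $\mathbf e_0,\dots,\mathbf e_{d-1}$ be orthonormal. Choose integers $1\le K\le D\le d-1$ and set $\gamma=\sqrt{K/D}$. Given $a>0$, define

$$
\alpha=\min\Big\{a,\ \frac{\pi\omega}8,\ \frac1{bm\gamma}\Big\},\qquad
\theta=\pi(1-p_0)-\alpha,\qquad
\kappa=\frac{bm\gamma\alpha}{5\pi}.
$$

By (8),

$$
\kappa\asymp\min\{1,bma\}\quad\text{whenever }K=D. \tag{9}
$$

For $\xi\in\{\pm1\}^D$ and $\zeta\in\{\pm1\}^K$, define the unit vectors

$$
\mathbf k_\xi=\mathbf e_0\cos\alpha+\frac{\sin\alpha}{\sqrt D}\sum_{i=1}^D\xi_i\mathbf e_i,\qquad
\mathbf q_\zeta=\mathbf e_0\cos\theta+\frac{\sin\theta}{\sqrt K}\sum_{i=1}^K\zeta_i\mathbf e_i .
$$

Fix a unit vector $\mathbf v$. The input $(\xi,\zeta)$ has query $\mathbf q_\zeta$, then $M$ tokens with key $\mathbf k_\xi$ and value $\mathbf v$, and $M$ tokens with key $\mathbf k_{-\xi}$ and value $-\mathbf v$. The values reveal nothing about $\xi$.

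**Lemma 10.** *These inputs are $\mu$-dense. There is an odd function $F$ on $[-1,1]$ with $F'\ge2\kappa/5$ such that $\mathbf y^*=F(u)\mathbf v$, where $u=K^{-1}\sum_{i\le K}\xi_i\zeta_i$.*

*Proof.* The angle $\varphi(u)$ between $\mathbf q_\zeta$ and $\mathbf k_\xi$ satisfies

$$
\cos\varphi(u)=\cos\theta\cos\alpha+\gamma u\sin\theta\sin\alpha .
$$

For every $u\in[-1,1]$ this gives $|\varphi(u)-\theta|\le\alpha$. Hence $p(u)=1-\varphi(u)/\pi$ lies in $[p_0,5p_0/4]$, and every weight is at least $\mu$.

Since $\min\{\theta,\pi-\theta\}\ge7\alpha$, we have $\sin\theta\ge4\alpha$. Thus $\sin\varphi/\sin\theta\in[1/2,2]$, and $-\varphi'\in[\gamma\alpha/4,2\gamma\alpha]$. Using $bm=P/p_0$, we get $(P\log p)'\in[\kappa,10\kappa]$.

The output is $\tanh(\psi(u))\mathbf v$, where $\psi(u)=\frac P2\log\big(p(u)/p(-u)\big)$. The function $\psi$ is odd, with $\psi'\ge\kappa$ and $|\psi|\le10\kappa<1$. Finally, $\tanh'\ge2/5$ on $[-1,1]$. ∎

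The next lemma is an information-theoretic form of Assouad's argument.

**Lemma 11.** *Let $a=c_1D/m$ for a small constant $c_1$, and let $\xi$ be uniform. For any decoder, with probability greater than $1/4$, at least one of the $2^K$ queries $\mathbf q_\zeta$ is answered with error greater than $\kappa/20$.*

*Proof.* Let $\mathcal O$ consist of $\mathbf W$ and the codes of $\mathbf k_{\pm\xi}$. Given $g=\mathbf g_i^\top\mathbf e_0$, each of the bits $h_i(\mathbf k_{\pm\xi})$ equals $1$ with probability $\Phi(g\cot\alpha)$, where $\Phi$ is the normal distribution function. Let $H_2$ denote binary entropy in nats. Since $\mathbf W$ is independent of $\xi$ and conditioning reduces entropy,

$$
I(\xi;\mathcal O)\le H(\text{codes}\mid\mathbf W)\le2m\,\mathbb E H_2(\Phi(g\cot\alpha))
\le\frac{2m\tan\alpha}{\sqrt{2\pi}}\int_{\mathbb R}H_2(\Phi(x))\,dx\le Cm\alpha .
$$

The coordinates of $\xi$ are independent, so $\sum_iI(\xi_i;\mathcal O)\le I(\xi;\mathcal O)$. Permuting the coordinates together with the columns of $\mathbf W$ shows that the $D$ summands are equal. For small $c_1$, each is at most $0.01$.

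Suppose the lemma fails. Run the decoder on all $2^K$ queries. Choose $\widehat\xi\in\{\pm1\}^K$ whose exact outputs are within $\kappa/20$ of all the answers, or choose it arbitrarily if none exists. With probability at least $3/4$, the first $K$ coordinates of $\xi$ are a valid choice.

On that event, consider $\zeta=(\xi_1,\dots,\xi_K)$. If $\widehat\xi$ is wrong in a fraction $x$ of its coordinates, then $F(1)-F(1-2x)\le\kappa/10$. Lemma 10 gives $x\le1/8$.

The expected fraction of wrong coordinates is thus at most $3/8$. So some $\xi_i$ is recovered with error probability at most $3/8$. Fano's inequality gives $I(\xi_i;\mathcal O)\ge\log2-H_2(3/8)>0.03$, a contradiction. ∎

The last lemma finds two distant keys with the same code. It uses a second-moment calculation of the kind applied to symmetric perceptrons in [18].

**Lemma 12.** *Let $m\ge d\ge3$ and $a=c_2(d/m)\log(em/d)$, for a small constant $c_2$. With probability at least $1/4$, some unit vector $\mathbf x\perp\mathbf e_1$ satisfies $|\mathbf g_i^\top\mathbf x|>|\mathbf g_i^\top\mathbf e_1|\tan a$ for all $i\le m$.*

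*Proof.* Put $a_i=|\mathbf g_i^\top\mathbf e_1|\tan a$, $\eta_i=2\Phi(a_i)-1$ and $o_i=\eta_i/(1-\eta_i)$. Then $o_i\lesssim a_ie^{a_i^2}$. Since $a\le c_2$, we get $\mathbb Eo_i\lesssim a$ and $\mathbb Eo_i^2\lesssim a^2$. By Markov's inequality, with probability at least $3/4$,

$$
A_1:=\sum_io_i\le Cma,\qquad A_2:=\sum_io_i^2\le Cma^2 .
$$

For small $c_2$ we have $\log(1/a)\ge\frac12\log(em/d)$ and $ma^{3/2}\lesssim c_2^{3/2}d$. The two bounds therefore imply

$$
A_1\le\tfrac{d-2}2\log(1/a),\qquad A_2/\sqrt a\le(d-1)/4. \tag{10}
$$

Condition on numbers $a_i$ satisfying (10). Let $G$ be the normalized measure of the admissible $\mathbf x$ on the unit sphere of $\mathbf e_1^\perp$. Then $\mathbb EG=\prod_i(1-\eta_i)$.

Take $\mathbf x,\mathbf x'$ on that sphere at angle $\varphi$. Given $\mathbf g_i^\top\mathbf x$, the variable $\mathbf g_i^\top\mathbf x'$ is normal with variance $\sin^2\varphi$. It lies in $[-a_i,a_i]$ with probability at most $2\Phi(a_i/\sin\varphi)-1\le\eta_i/\sin\varphi$. Hence both vectors satisfy constraint $i$ with probability at most

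$$
\min\Big\{1-\eta_i,\ 1-2\eta_i+\frac{\eta_i^2}{\sin\varphi}\Big\}
\le(1-\eta_i)^2\min\Big\{1+o_i,\ 1+\frac{o_i^2\cos^2\varphi}{\sin\varphi}\Big\}.
$$

Multiply over $i$ and average over independent uniform $\mathbf x,\mathbf x'$. This gives

$$
\frac{\mathbb EG^2}{(\mathbb EG)^2}\le e^{A_1}\Pr[\sin\varphi\le\sqrt a]+\mathbb E\exp\big(A_2\cos^2\varphi/\sqrt a\big).
$$

The law of $\sin^2\varphi$ is $\mathrm{Beta}(\frac{d-2}2,\frac12)$, which stochastically dominates $\mathrm{Beta}(\frac{d-2}2,1)$. Thus $\Pr[\sin\varphi\le\sqrt a]\le a^{(d-2)/2}$, and by (10) the first term is at most $1$.

The even moments of $\cos\varphi$ are at most those of $\mathcal N(0,\frac1{d-1})$. By (10), the second term is at most $\sqrt2$. Consequently $\Pr[G>0]\ge(\mathbb EG)^2/\mathbb EG^2\ge1/3$ under the conditioning. ∎

### B.3 Proof of Theorem 3

Put $k=\lfloor\log_{16}(1/\delta)\rfloor$. Then $k\ge1$, $k\asymp s$ and $\delta\le16^{-k}$. For part (i), it suffices to treat the finite-table term and the sampling term separately.

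**Finite-table term, $k\le d-1$.** Take $K=k$, $D=\min\{d-1,\max\{k,\lceil m\omega\rceil\}\}$ and $a=c_1D/m$. By Lemma 11 and averaging, some fixed input $(\xi,\zeta)$ has error above $\kappa/20$ with probability greater than $2^{-k}/4\ge\delta$. Here

$$
\kappa\asymp\min\{b\sqrt{kD},\ \gamma bm\omega,\ 1\}.
$$

If $m\omega\le k$, then $D=k$, and (8) gives $\kappa\asymp1$. Otherwise $D=\min\{d-1,\lceil m\omega\rceil\}\le2m\omega$, so the second entry is at least half the first. By (8),

$$
\kappa\gtrsim\min\big\{1,\ b\sqrt{kd},\ \sqrt{k\Lambda/L}\big\}\asymp\min\{1,\mathcal R\}.
$$

**Finite-table term, $k\ge d$.** Take $K=D=1$, $\zeta=1$ and $a=k/(2m)$. The two keys are at angle $2\alpha$. Their codes coincide with probability $(1-2\alpha/\pi)^m\ge e^{-k}$.

On that event the inputs $\xi=\pm1$ look identical to the decoder, while their outputs are $\pm F(1)\mathbf v$. So one of these two inputs has error at least $2\kappa/5$ with probability at least $e^{-k}/2>\delta$. By (9), $\kappa\asymp\min\{1,bk\}\gtrsim\min\{1,\mathcal R\}$.

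**Sampling term.** Li [6] proves a bound of this kind, and we include a short argument for completeness. Let all $2M$ keys equal $\mathbf q$, and let the values be $\pm\mathbf v$ with independent uniform signs. We may assume that exactly $M$ values are read. Given everything the decoder sees, the other $M$ signs remain independent and uniform. Let $S$ be their sum.

Split these signs into $k'=\min\{k,M\}$ blocks of size at least $M/(2k')$. By the Paley–Zygmund inequality and symmetry, a block of size $\ell$ has sum at least $\sqrt\ell/2$ with probability at least $3/32$. Each of the events $\pm S\ge\sqrt{k'M/8}$ therefore has probability at least $(3/32)^{k'}>\delta$.

Whatever the decoder outputs, one of these events forces error at least $\sqrt{k'/(32M)}$. Averaging yields a fixed choice of signs. This proves (i).

**Part (ii).** Apply Lemma 11 with $K=D=d-1$, and fix $\xi$ by averaging. By (9), $\kappa\asymp\min\{1,bd\}$.

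**Part (iii).** Apply Lemma 12, first adding unused hyperplanes to reach $d$ of them if $m<d$. Use its $a$, take $K=D=1$ and $\zeta=1$, and replace $\mathbf e_0$ by the vector $\mathbf x$ that it provides. Since $\alpha\le a$, the keys $\mathbf x\cos\alpha\pm\mathbf e_1\sin\alpha$ have the same code.

The inputs $\xi=\pm1$ are then indistinguishable. For every outcome of the decoder's randomness, one of them has error at least $2\kappa/5$. By (9), $\kappa\gtrsim\min\{1,\ bd\log(2+m/d)\}$. ∎

### B.4 Proofs of the corollaries

*Proof of Corollary 4.* Redefine $b=\beta/m$ and $\sigma=\beta\min\{m^{-1/2},\sqrt d/m\}$. With $X=\pi\beta|\widehat p_j-p_j|$, we have $|\widehat w_j-w_j|\le w_jXe^X$. Lemma 7(a) gives (4) with $\lambda=0$, so (5) holds for $Y=|\widehat w_j-w_j|/w_j$. Lemma 8 therefore holds with $w_j$ in place of $\max\{w_j,\mu\}$. Appendix A.3 then applies with $\beta^2/m$ in place of $\Lambda/L$, because $b\le\beta^2/m$.

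For the lower bound, use the construction of Appendix B.2 with this $b$, with $\omega=1/2$ and with $\theta=\pi/2$, and multiply the queries by $\beta$. Then $F(u)=\tanh(\beta\gamma u\sin\alpha)$. Since $\beta\gamma\alpha\le1$, we again have $F'\ge2\kappa/5$. In place of (8), we have $bm\omega=\beta/2\ge1/2$ and $b\sqrt{m\omega}=\beta/\sqrt{2m}$. The proof of Theorem 3(i) uses no other property of the kernel. ∎

*Proof of Corollary 5.* Consider the inputs of Appendix B.2 in dimension $m+k+1$, with $k$ as in Appendix B.3. Run the given $d$-dimensional decoder on their projections $\mathbf W\mathbf q$ and their codes. Present a fixed unit vector of $\mathbb R^d$ as the query, and identify $\mathbf v$ with a fixed unit vector of $\mathbb R^d$.

The first case of Appendix B.3 yields an input on which the error is at least $c\min\{1,\sqrt{\Lambda s/L}\}$ with probability greater than $\delta$. Its query and two distinct keys span at most three dimensions. Embed them isometrically in $\mathbb R^d$, sending the query to the fixed one. This preserves the weights and the joint law of everything the decoder uses, so the same lower bound holds in dimension $d$. ∎
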